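# On the number of instruments needed for data informativity with cross-covariance bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how many instruments are needed for data-driven stabilization with cross-covariance noise bounds, when the input and the instruments are fixed in advance. We consider input-state data from single-input systems of order $n$ with identity controllability Gramian and spectral radius at most $1-1/\tau$. The known rank condition can be met for all these systems with $n+1$ instruments. We show that, for $1\le k\le c\tau$, every design with $n+k$ instruments gives non-informative data for some system in the class, unless the ratio of data length to noise bound exceeds $n^{-C}e^{cn/k}$. Conversely, for large $n$, a polynomial data length and $n+O(\min\{\tau\log n,n\})$ filtered inputs suffice, provided that the bound also holds for the delayed noise. For $\tau$ between a large constant and $n$, this determines the number of extra instruments needed for a polynomial data length up to a factor $O(\log n)$.

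## I. Introduction

Data are informative for stabilization if a single controller stabilizes every system that could have produced them [1]. For noisy data, this property depends on what is known about the noise. Bounds on the sample cross-covariance between the noise and an instrumental signal originate in parameter bounding identification [2]. Steentjes, Lazar and Van den Hof brought them to data-driven control, in quadratic form in [3] and in polyhedral form in [4]. The matrix S-lemma behind the tests of [3] has since been extended to degenerate cases [5].

These tests take the instruments as given. The guideline in [3] for their number comes from a rank condition: there should be at least as many instruments as regressors, cf. [4, Remark 5]. Such rank conditions are classical in instrumental variable identification [6], but they do not say how many samples are needed. Quantitative results are available for the choice of the input [7], [8] and for the duration of the experiment [9]. Exponential lower bounds are known for systems that are poorly excited [10]. To our knowledge, no such bound has been given for arbitrary over-identifying instruments.

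In this paper, we show that counting regressors can understate the required number of instruments by an unbounded amount. We consider single-input systems of order $n$ with measured state, identity controllability Gramian and time constant at most $\tau$. One input and one set of instruments must serve the whole class. With $1\le k\le c\tau$ extra instruments, the required data length is exponential in $n/k$, up to a polynomial factor (Theorem 1). This is a property of the set of feasible systems, so no better test can avoid it. For large $n$, a polynomial length suffices with $O(\min\{\tau\log n,n\})$ extra instruments, if the delayed noise also satisfies the bound (Theorem 2).

Throughout, $c,C>0$ are absolute constants that may change from line to line, and $s_{\min}$ denotes the smallest singular value.

## II. Input-state data: designs and transfer functions

### A. Cross-covariance bounds and designs

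Consider the system
$$x(t+1)=Ax(t)+Bu(t)+e(t),\qquad x(0)=0,\tag{1}$$
with $x(t)\in\mathbb R^n$, $n\ge2$, and $u(t)\in\mathbb R$. All signals vanish for $t<0$. Let $r(t)\in\mathbb R^M$ be the instrument, and collect the samples at $t=0,\dots,N-1$ in $X_-,U_-,E_-,R_-$. Let $X_+$ contain $x(1),\dots,x(N)$. As in [3], the prior knowledge is
$$\tfrac1N E_-R_-^\top R_-E_-^\top\preceq hI,\qquad h>0.\tag{2}$$
A pair $(A',B')$ is *feasible* if $X_+-A'X_--B'U_-$ satisfies (2).

**Definition 1.** The data are *informative for stabilization* if there is a $K$ so that $A'+B'K$ is stable for all feasible pairs. They are *informative for quadratic stabilization* if these closed loops also share a quadratic Lyapunov function.

**Definition 2.** A *design* is an input with $|u(t)|\le1$, together with any matrix $R_-\in\mathbb R^{M\times N}$ with $R_-R_-^\top\preceq NI$.

These normalizations fix the scale of $h$. A weighting of the instruments can be absorbed in $R_-$. For $\tau\ge1$, define
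$$\mathcal P(n,\tau):=\{(A,B)\mid AA^\top+BB^\top=I,\ \text{spectral radius of }A\le1-1/\tau\}.$$
Every controllable pair with this bound on the spectral radius is similar to a member of $\mathcal P(n,\tau)$. The class lists the true systems for which a design should work. It is not used as prior knowledge in Definition 1.

The rank condition asks that $R_-[X_-^\top\ U_-^\top]$ has full column rank. For $e=0$, a unit pulse with $R_-=I_{n+1}$ meets it on the whole class.

### B. Transfer functions

Let $\mathcal R(q,\tau)$ be the set of real rational functions $f=\sum_{i\ge1}f_iz^{-i}$ of degree at most $q$ with poles in $|z|\le1-1/\tau$. Put $\|f\|^2=\sum f_i^2$. For $(A,B)\in\mathcal P(n,\tau)$, the function $f=\xi^\top(zI-A)^{-1}B$ lies in $\mathcal R(n,\tau)$, and $\|f\|=\|\xi\|$. Every $f\in\mathcal R(n,\tau)$ arises in this way: take a controllable realization of order $n$ and normalize its Gramian.

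A design defines the linear map
$$Ff:=\frac1N\sum_{t=0}^{N-1}r(t)\sum_if_iu(t-i),\qquad\text{with}\quad\|Ff\|\le\sum_i|f_i|.\tag{3}$$
For $e=0$ and $f=\xi^\top(zI-A)^{-1}B$, we have $Ff=\frac1NR_-X_-^\top\xi$.

We use standard facts on model spaces [11]. Let $H^2$ be the Hardy space of the unit disc with real Taylor coefficients, and let $\|\cdot\|_\infty$ be the maximum norm on the unit circle. Put $\beta_a(z):=(z-a)/(1-\bar az)$. For a real finite Blaschke product $b$, the space $\mathcal K_b:=H^2\ominus bH^2$ has dimension $\deg b$. The space $\bar b\mathcal K_b=\bar bH^2\ominus H^2$ consists of the strictly proper functions whose poles are among the zeros of $b$. The map $f\mapsto f(1/z)/z$ takes it onto $\mathcal K_b$.

Multiplication by $b$ is an isometry. Hence, for every closed subspace $J\subseteq H^2$, the orthogonal projections satisfy
$$\|P_{bJ}-P_{b'J}\|\le2\|b-b'\|_\infty.\tag{4}$$

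**Lemma 1.** *Let $L=L(n,\tau):=\lceil C_0\tau(n+\log\tau)\rceil$, with $C_0$ a large absolute constant. Every $f\in\mathcal R(3n,\tau)$ satisfies*
$$\sum_{i>L}|f_i|\le(n\tau)^{-4}\|f\|,\qquad\sum_i|f_i|\le2\sqrt L\,\|f\|.$$

*Proof.* Let $g=f(1/z)/z\in\mathcal K_b$ with $\deg b\le3n$. For $|z|=1+1/(2\tau)$ and $|a|\le1-1/\tau$, we have $|1-\bar az|\ge(1-|a|)/2$. Therefore
$$|\beta_a(z)|^2=1+\frac{(1-|a|^2)(|z|^2-1)}{|1-\bar az|^2}\le11.$$
The reproducing kernel of $\mathcal K_b$ gives
$$|g(z)|^2\le\frac{|b(z)|^2-1}{|z|^2-1}\,\|f\|^2\le\tau\,11^{3n}\|f\|^2.$$
Cauchy's estimate yields the first inequality. The second then follows from the Cauchy–Schwarz inequality. ∎

## III. Informativity with few instruments

If $M=n+k$, a dimension count gives a function of degree at most $n+k+1$ in the kernel of $F$. We need a function of degree $n$ that is almost in the kernel. A zero near a pole of high multiplicity can be removed together with one pole, at an exponentially small cost, by moving the other poles. We will therefore look for a function near the kernel that has more zeros than a dimension count provides.

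### A. Zeros in a real pencil

Let $\varrho\in[3/4,1)$. Let $a$ be uniform on the circle $|z|=\varrho$, and let $a'$ be uniform in the disc $|z|\le1/10$. Write
$$\mathcal M[v]:=\mathbb E\,v(a)-\mathbb E\,v(a').$$
Notice that $\mathcal M$ annihilates harmonic functions.

**Lemma 2.** *There is a constant $C_1\ge1$, independent of $\varrho$, with the following property. Let $g_1,g_2$ be analytic in the unit disc, with $D:=\operatorname{Im}(\bar g_1g_2)\not\equiv0$. Let $\theta$ be a uniform angle independent of $a'$, and let $g$ be a nonzero real combination of $g_1,g_2$ with $\operatorname{Re}(e^{\mathrm i\theta}g(a'))=0$. With probability at least $1/6$, the number $Z$ of zeros of $g$ in $|z|\le\varrho$ satisfies*
$$Z\ge\mathcal M[\log|D|]/C_1-1.$$

*Proof.* Let $\nu$ be the smallest integer with $\Pr(Z>\nu)<1/6$. Then $\Pr(Z\ge\nu)\ge1/6$, so it suffices to show that $\mathcal M[\log|D|]\le C(\nu+1)$.

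Put $\phi=g_2/g_1$ and write $g=g_2-sg_1$ with $s\in\mathbb R\cup\{\infty\}$. Given $a'$, the value $\phi(a')$ is almost surely nonreal, and $s$ follows the harmonic measure of the real line seen from $\phi(a')$. The law $\mu$ of $s$ thus has no atoms.

Cut $\mathbb R\cup\{\infty\}$ into six arcs of mass $1/6$, and choose in every second arc a value with $Z\le\nu$. A real change of basis, which multiplies $D$ by a constant, moves these values to $0,1,\infty$. Now $g_1$, $g_2$ and $g_1-g_2$ each have at most $\nu$ zeros in $|z|\le\varrho$. Each of the three arcs between $0,1,\infty$ has mass at least $1/6$.

Let $\mathcal A(t)$ be the normalized spherical area covered by $\phi$ on $|z|\le t$, and let $\mathcal L(t)$ be the spherical length of the image of $|z|=t$. Ahlfors' second fundamental theorem [12, Ch. 5] states that $\mathcal A(t)$ is at most $C\mathcal L(t)$ plus the number of points of $|z|\le t$ with $\phi\in\{0,1,\infty\}$. By Cauchy–Schwarz, $\mathcal L^2\le C\mathcal A'$. If $\mathcal A(1/2)>3\nu$, it follows that $(\mathcal A-3\nu)^2\le C\mathcal A'$ on $[1/2,3/4]$. Integration gives $\mathcal A(1/2)\le3\nu+C$.

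Counting common zeros, $\log\|(g_1,g_2)\|$ therefore has Riesz mass at most $4\nu+C$ in $|z|<1/2$. By the Riesz decomposition, there is a zero-free analytic $H$ on this disc so that $\tilde g:=(g_1,g_2)/H$ satisfies
$$\|\tilde g\|\le1,\qquad\mathbb E\log\|\tilde g(a')\|\ge-C(\nu+1).\tag{5}$$
Put $Y:=-\mathbb E\log|D(a')/H(a')^2|$. Since $|D|\le|g_1g_2|$, Jensen's formula between the radii $1/4$ and $\varrho$ gives $\mathbb E\log|D(a)|\le2\log|H(0)|+2\nu\log4$. Hence $\mathcal M[\log|D|]\le Y+2\nu\log4$, and it remains to bound $Y$.

The function
$$Q(z,w):=\tilde g_1(z)\overline{\tilde g_2(\bar w)}-\tilde g_2(z)\overline{\tilde g_1(\bar w)}$$
is analytic, with $|Q|\le1$ and $|Q(z,\bar z)|=2|D(z)/H(z)^2|$. Every subharmonic $v\le0$ on $|x|<1/4$ satisfies
$$\sup_{|x|\le1/8}v(x)\le c\int_{-1/10}^{1/10}v(x)\,dx.$$
Indeed, the harmonic measure of the slit disc, seen from $|x|=1/8$, dominates a multiple of Lebesgue measure on the slit. Applying this in each variable to $\log|Q(x+\mathrm iy,x-\mathrm iy)|$ gives $|Q(z,w)|\le Ce^{-cY}$ for $|z|,|w|\le1/8$.

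By (5), $\|\tilde g(a')\|\ge e^{-C(\nu+1)}$ on a set of probability $0.99$. For $z,w$ in this set, the chordal distance between $\phi(z)$ and $\overline{\phi(w)}$ is
$$\frac{|Q(z,\bar w)|}{\|\tilde g(z)\|\,\|\tilde g(w)\|}\le\eta:=e^{C(\nu+1)-cY}.$$
All these values $\phi(z)$ thus lie within $2\eta$ of one point of $\mathbb R\cup\{\infty\}$. If $\eta$ were below a small absolute constant, $\mu$ would give mass above $5/6$ to an arc that misses one of the three arcs between $0,1,\infty$. This is impossible, so $Y\le C(\nu+1)$. ∎

### B. Lowering the degree

From now on, $\varrho$ is the absolute constant defined by
$$\Lambda:=-\log(1-\varrho^2)=13C_1+8.$$
Put $\varrho':=\varrho^{1/8}$. Let $\|\cdot\|_*$ be the Hardy norm for complex analytic functions on $|z|<\varrho^{-1/2}$. For $|a|\le\varrho$, the function $\ell_a(z):=\log(1-\bar az)$ satisfies $\|\ell_a\|_*\le C_2$, with $C_2\ge1$ absolute. On the unit circle, $\beta_a=z\exp(\bar\ell_a-\ell_a)$. The next lemma is a quantitative form of a classical approximation by Blaschke products.

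**Lemma 3.** *There is a $\delta\in(0,1)$ with the following property. If $q\ge m\ge1/\delta$ are integers and $\|\psi\|_*\le\delta m$, then there is a Blaschke product $p_{q,\psi}$ of degree $q$, with zeros in $|z|\le\varrho'$, so that*
$$\|p_{q,\psi}-z^qe^{\bar\psi-\psi}\|_\infty\le e^{-\delta m}.$$

*Proof.* Let $y$ be the Taylor polynomial of $e^\psi$ of degree $q$. Since $|\psi|\le C\delta m$ on $|z|\le\varrho^{-1/4}$, Cauchy's estimate gives
$$|ye^{-\psi}-1|\le Ce^{2C\delta m}\varrho^{m/8}\le\tfrac14e^{-\delta m}\quad\text{on }|z|\le1/\varrho',$$
if $\delta$ is small enough. Hence $y$ has no zeros there. Take $p_{q,\psi}:=z^q\bar y/y$ on the circle. ∎

**Proposition 1.** *There is an absolute constant $C_3$ with the following property. Let $k\ge1$, $d:=k+1$, $\tau_0:=C_3d$, and suppose that $m:=\lfloor n/(4d)\rfloor\ge C\log n$. For every design with $M\le n+k$, there are $f_0\in\mathcal R(2n,\tau_0)$ and $f\in\mathcal R(n,\tau_0)$ so that*
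$$Ff_0=0,\qquad\|f_0\|=1,\qquad\|f-f_0\|\le e^{-cm}\le\tfrac12.$$

*Proof.* Put $\delta_1:=\delta^2/(512C_2^2)$ and $\varepsilon:=e^{-\delta_1m}$. The constant in $m\ge C\log n$ is chosen last. We may thus assume that $m$ exceeds any given constant, that $\tau_0\le n$, and that $1/\varepsilon$ exceeds any given power of $n$.

*Step 1: frequency bands.* For $l=1,\dots,d$, let
$$\gamma_l:=\Big(1-\frac1{C'd}\Big)e^{\mathrm i\pi(1+l/d)/3},\qquad\Omega_l:=\{z\mid|\beta_{\gamma_l}(z)|\le\varrho'\}.$$
The disc $\Omega_l$ has diameter at most $C/(C'd)$, and its distance to the circle is comparable to $1/(C'd)$. Recall that $1-|\beta_w(z)|^2=(1-|z|^2)(1-|w|^2)/|1-\bar wz|^2$. For $z\in\Omega_l$ and large $C'$, this is at most $C/(C'(i-l))^2$ if $w\in\Omega_i$, $i\ne l$. It is at most $C/(C'd)^2$ if $\bar w\in\Omega_i$. We can therefore fix $C'$ and $C_3$ so that:

- the $\Omega_l$ are disjoint and lie in $\{\operatorname{Im}z\ge1/2,\ |z|\le1-1/\tau_0\}$;
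- $\prod_{i\ne l}|\beta_{w_i}\beta_{\bar w_i}|\ge1/2$ on $\Omega_l$, for any points $w_i\in\Omega_i$.

For a Blaschke product $p$, define the real Blaschke product
$$[p]_l(z):=p(\beta_{\gamma_l}(z))\,\overline{p(\beta_{\gamma_l}(\bar z))}.$$
This operation is multiplicative and doubles the degree. It is 2-Lipschitz for $\|\cdot\|_\infty$, also on quotients of Blaschke products.

*Step 2: a random function near the kernel.* Put $j:=2md+d+1$ and
$$b_*:=z^{n+2d-4md}\prod_l[z^{3m}]_l,\qquad\deg b_*=n+k+j\le2n.$$
The map $g\mapsto F(\bar b_*g)$ on $\mathcal K_{b_*}$ has a kernel of dimension at least $j$. Let $V_0$ be an isometry from $\mathbb R^j$ into this kernel. Set $V:=V_0+\varepsilon\Gamma$, where $\Gamma$ is a standard Gaussian matrix mapping $\mathbb R^j$ to the polynomials of degree less than $L=L(n,\tau_0)$.

For each $l$, draw a copy $(a_l',\theta_l)$ of $(a',\theta)$ and a function $\psi_l$ with $\|\psi_l\|_*\le\delta m/4$, whose law is given in Step 4. All draws are independent. Put $w_l:=\beta_{\gamma_l}^{-1}(a_l')$, and let $v_l\in H^2$ represent the functional $g\mapsto\operatorname{Re}(e^{\mathrm i\theta_l}g(w_l))$. With $b_0:=\prod_l[p_{m,\psi_l}]_l$, choose a unit vector $y\in\mathbb R^j$ so that
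$$g:=Vy\quad\text{is orthogonal to }\mathcal K_{b_0}\text{ and to }v_1,\dots,v_d.\tag{6}$$
These are $j-1$ conditions. Let $Z_l$ be the number of zeros of $g/b_0$ in $\{|\beta_{\gamma_l}|\le\varrho\}$. In Steps 3–5 we fix $l$ and prove that
$$\mathbb E\min\{Z_l,Z_*\}\ge2,\qquad Z_*:=\lfloor\delta m/(2C_2)\rfloor.\tag{7}$$

*Step 3: determinants.* For a Blaschke product $p$ of degree $m+1$ with zeros in $|z|\le\varrho'$, put
$$b:=[p]_l\prod_{i\ne l}[p_{m,\psi_i}]_i,\qquad S(p):=\mathcal K_b+\operatorname{span}\{v_i\mid i\ne l\}.$$
Almost surely $b(w_i)\ne0$ for $i\ne l$, so that $\dim S(p)=j$. For $S=S(p)$, define
$$\sigma(S):=|\det P_SV|,\qquad\kappa(S):=\|V\|/s_{\min}(P_SV).$$

The space $S$ lies in a model space of degree at most $n$ to which Lemma 1 applies. Given $S$, the columns of $P_SV$ are therefore independent Gaussian vectors with covariance at least $\varepsilon^2I/4$. Bounding the distance from each column to the span of the others, as in smoothed analysis [13], gives $\Pr(s_{\min}(P_SV)\le t)\le2j^{3/2}t/\varepsilon$. Since $\mathbb E\|V\|\le2$, Cauchy–Schwarz yields
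$$\mathbb E\,\kappa(S)^{1/4}\le Cn\varepsilon^{-1/4}\le e^{\delta_1m/2},\qquad\mathbb E\log\kappa(S)\le2\delta_1m.\tag{8}$$

If $S$ and $S'$ share a subspace of dimension $j-s$, then orthonormal bases with $j-s$ common vectors show that
$$\sigma(S')\le\kappa(S)^s\sigma(S).\tag{9}$$
Define $\Psi(p):=\mathbb E\log\sigma(S(p))$. By (8) and (9) with $s=2m+2$,
$$|\Psi(p)-\Psi(p')|\le8\delta_1m^2\quad\text{for all }p,p'.\tag{10}$$
We also claim that
$$|\Psi(p)-\Psi(p')|\le1\quad\text{if }\|p-p'\|_\infty\le2e^{-\delta m}.\tag{11}$$
Since the $\theta_i$ are uniform, $S(p)$ has the same law as $(bJ)^\perp$, where $J:=\{v_i\mid i\ne l\}^\perp$ does not depend on $p$. Use these versions of $S(p)$ and $S(p')$. By (4), they have orthonormal bases that differ by at most $16e^{-\delta m}$ in operator norm. The two log-determinants then differ by at most $j\log(1+16e^{-\delta m}\max\{\kappa,\kappa'\})$. By $\log(1+x)\le4x^{1/4}$ and (8), this has mean at most $16je^{-\delta m/4+\delta_1m/2}\le1$.

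*Step 4: the law of $\psi_l$.* The random function $\ell_a$, with $a$ uniform on $|z|=\varrho$, has mean zero. Let $W_t$ be the random walk from $0$ with such steps, and let $T$ be the first time that $\|W_t\|_*>\delta m/8$. The martingale $\|W_t\|_*^2-t\,\mathbb E\|\ell_a\|_*^2$ shows that $(\delta m/8)^2/C_2^2\le\mathbb ET<\infty$.

Let $\pi$ be the occupation measure of $W_0,\dots,W_{T-1}$, divided by $\mathbb ET$. For bounded $\Phi$, telescoping gives
$$\int\mathbb E[\Phi(\psi+\ell_a)-\Phi(\psi)]\,d\pi(\psi)=\frac{\mathbb E\Phi(W_T)-\Phi(0)}{\mathbb ET}.\tag{12}$$
Define $\pi'$ in the same way from the steps $\ell_{a'}$, and give $\psi_l$ the law $\pi*\pi'$.

Apply (12), and its counterpart for $\pi'$, to translates of $\Phi(\psi):=\Psi(p_{m+1,\psi})$. By (10) and the choice of $\delta_1$, both $\mathbb E\Phi(\psi_l+\ell_a)$ and $\mathbb E\Phi(\psi_l+\ell_{a'})$ are within $1$ of $\mathbb E\Phi(\psi_l)$.

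For $|z|\le\varrho$, put $S_z:=S(p_{m,\psi_l}\beta_z)$. By Lemma 3, $p_{m,\psi_l}\beta_z$ is within $2e^{-\delta m}$ of $p_{m+1,\psi_l+\ell_z}$. So by (11), the random variable $\Delta:=\mathcal M[z\mapsto\log\sigma(S_z)]$ satisfies $\mathbb E\Delta\ge-4$.

By (9) with $s=2$, $\Delta$ is at most the average of $2\log\kappa(S_{a'})$ over $a'$. Using $x_+\le8e^{x/8}$ and (8), we get $\mathbb E(\Delta-8\delta_1m)_+\le8e^{-\delta_1m/2}\le1$. Hence
$$\mathbb E\min\{\Delta,8\delta_1m\}\ge-5.\tag{13}$$

*Step 5: proof of (7).* Condition on everything except $(a_l',\theta_l)$. Let $S^\circ:=\mathcal K_{b_0}+\operatorname{span}\{v_i\mid i\ne l\}$. By (8), the vectors $y$ with $Vy\perp S^\circ$ almost surely form a plane. For an orthonormal basis $y_1,y_2$ of this plane, put $g_i:=(Vy_i/b_0)\circ\beta_{\gamma_l}^{-1}$ and $D:=\operatorname{Im}(\bar g_1g_2)$.

The matrix $P_{S_z}V$ is block triangular, so
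$$\sigma(S_z)=\sigma^\circ\,|D(z)|/\alpha(w),\qquad w:=\beta_{\gamma_l}^{-1}(z).$$
Here $\sigma^\circ>0$ does not depend on $z$. The number $\alpha(w)$ is the area spanned by the representers in $(S^\circ)^\perp$ of the real and imaginary parts of $g\mapsto(g/b_0)(w)$. In particular, $D\not\equiv0$.

On the larger space $b_0H^2$, the corresponding area is $\operatorname{Im}w/((1-|w|^2)|1-w^2|)$. On the smaller space $b_0\prod_{i\ne l}\beta_{w_i}\beta_{\bar w_i}H^2$, it is at least a quarter of this value, by Step 1. Thus
$$1/16\le(1-|w|^2)\alpha(w)\le1/2.$$
Since $\log(1-|w|^2)-\log(1-|z|^2)$ is harmonic in $z$, we obtain
$$\mathcal M[\log|D|]\ge\Delta+\Lambda-3.$$

The remaining condition $g\perp v_l$ in (6) is the condition of Lemma 2, with the uniform angle shifted by $\arg b_0(w_l)$. With conditional probability at least $1/6$, we therefore have
$$Z_l\ge(\min\{\Delta,8\delta_1m\}+\Lambda-3)/C_1-1.$$
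The right-hand side is at most $Z_*$. By (13),
$$\mathbb E\min\{Z_l,Z_*\}\ge\tfrac16\big((\Lambda-8)/C_1-1\big)=2.$$

*Step 6: removing the zeros.* The sum $\sum_l\min\{Z_l,Z_*\}$ is at most $n$ and has mean at least $2d$. Moreover, $\Pr(\|\Gamma\|>\varepsilon^{-1/2})\le\varepsilon jL\le1/n$. So there is a realization in which the sum is at least $d$ and $\|g-V_0y\|\le\sqrt\varepsilon$.

Select $d$ of these zeros, with $z_l\le Z_*$ of them in band $l$, and let $a_{li}$ be their images under $\beta_{\gamma_l}$. Since $g$ is real,
$$g\in b_1H^2,\qquad b_1:=\prod_l\Big[p_{m,\psi_l}\prod_i\beta_{a_{li}}\Big]_l.$$
The function $\psi_l':=-\psi_l-\sum_i\ell_{a_{li}}$ has $\|\psi_l'\|_*\le\delta m$, and $2m-z_l\ge m$. Define
$$b:=z^{n+2d-4md}\prod_l[p_{2m-z_l,\psi_l'}]_l.$$
Then $\deg b=n$, and Lemma 3 gives $\|b-b_*/b_1\|_\infty\le4de^{-\delta m}$.

Put $f_0:=\bar b_*V_0y$, which is a unit vector with $Ff_0=0$ and $f_0\perp H^2$. Let $f$ be the projection of $\bar b\,(g/b_1)$ onto the orthogonal complement of $H^2$. Then $f\in\bar b\mathcal K_b\subseteq\mathcal R(n,\tau_0)$, and
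$$\|f-f_0\|\le\|\bar b\,g/b_1-\bar b_*V_0y\|\le8de^{-\delta m}+\sqrt\varepsilon\le e^{-cm}.\qquad∎$$

### C. The lower bound

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, and let $k$ be an integer with $1\le k\le c\tau$. For every design with*
$$M\le n+k\qquad\text{and}\qquad N\le h\,n^{-C}e^{cn/k},$$
*there is a system in $\mathcal P(n,\tau)$ whose data, generated with $e=0$, are not informative for stabilization.*

*Proof.* We first find a unit $f\in\mathcal R(n,\tau)$ with $\|Ff\|\le n^Ce^{-cn/k}$. Notice that $m\ge n/(8k)-1$, and that $\tau_0\le\tau$ if $c$ is small. If Proposition 1 applies, then (3) and Lemma 1 give
$$\|Ff\|=\|F(f-f_0)\|\le2\sqrt{L(n,\tau_0)}\,e^{-cm}\le Cne^{-cm},$$
and we normalize $f$. Otherwise $m<C\log n$, and $f=1/z$ will do.

After adjusting the constants, the bound on $N$ gives $n\|Ff\|\le\sqrt{h/N}$. Write $f=\xi^\top(zI-A)^{-1}B$ with $(A,B)\in\mathcal P(n,\tau)$ and $\|\xi\|=1$. For the data of this system, the pairs $(A\pm n\xi\xi^\top,B)$ have residuals $\mp n\xi\xi^\top X_-$, which satisfy (2).

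For any $K$, the traces of the two closed-loop matrices differ by $2n$. A stable matrix has its trace in $(-n,n)$, so no $K$ stabilizes both. ∎

The last step is a bounded version of the kernel argument for noise-free data in [1].

**Remark 1.** Theorem 1 also holds for every noise model that contains the set (2), such as the entrywise bounds $\pm\sqrt h$ in the setting of [4]. It carries over to the input-output setting of [3] with $y=x$ and lag one, where the guideline reads $M\ge n+2$. Indeed, Proposition 1 uses only the linearity of $F$. It therefore applies to $f\mapsto F(f/z)$, and one perturbs $A$ by $\pm(n+1)\xi\xi^\top$.

**Remark 2.** The system in Theorem 1 depends on the design. The theorem applies to each realization of a random design, but it does not bound the failure probability for one fixed system. It does not cover instruments computed from the measured state.

## IV. Including additional instruments

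We will now show that $O(\min\{\tau\log n,n\})$ extra instruments are enough. Past noise enters $X_-$, so we assume that the true noise satisfies (2) at every delay:
$$\frac1N\Big\|\sum_{t=0}^{N-1}e(t-i)r(t)^\top\Big\|^2\le h,\qquad i\ge0.\tag{14}$$
This includes the case $e=0$ of Theorem 1. Feasibility is still defined by (2) alone.

Let $L=L(n,\tau)$ and $\varphi(t):=\operatorname{col}(u(t),\dots,u(t-L+1))$. We use any input with
$$|u(t)|\le1,\qquad\Sigma_u:=\frac1N\sum_{t=0}^{N-1}\varphi(t)\varphi(t)^\top\succeq\tfrac14I.\tag{15}$$
Such inputs exist for $N\ge4L^2$. Indeed, independent random signs give $\mathbb E\Sigma_u\succeq\frac34I$ and $\mathbb E\|\Sigma_u-\mathbb E\Sigma_u\|_F^2\le L^2/N\le\frac14$.

The construction combines a random matrix with a covering argument, as in the embedding of signal manifolds [14]. It needs few extra rows because a Blaschke product is determined, to polynomial accuracy, by a small number of power sums of its zeros.

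**Theorem 2.** *Let $n\ge C$ and $\tau\ge1$. There is a matrix $G\in\mathbb R^{M\times L}$ with*
$$M\le n+C\min\{\tau\log n,\,n\}$$
*so that every input (15), with $r(t):=\frac12G\Sigma_u^{-1}\varphi(t)$, is a design with the following property. If $N\ge h(n\tau)^{12}$, then the data are informative for quadratic stabilization for every system in $\mathcal P(n,\tau)$ and every noise satisfying (14). Moreover, all feasible pairs lie within $40(n\tau)^3\sqrt{h/N}$ of the true pair.*

*Proof.* Put $\omega:=n\tau$ and $d_0:=\min\{\tau\log n,n\}$. For large $n$ we have $L\le\omega^2$. Consider the real Blaschke products $b=\prod_\lambda\beta_\lambda$ of degree $n+1$ with $|\lambda|\le1-1/\tau$. We claim that they have an $\omega^{-4}$-net for $\|\cdot\|_\infty$ with at most $\omega^{Cd_0}$ elements.

If $d_0=n$, discretize the zeros and use $\|\beta_\lambda-\beta_{\lambda'}\|_\infty\le2\tau|\lambda-\lambda'|$. Otherwise $\tau\le n$, and on the circle
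$$b=z^{n+1}\exp\Big(2\mathrm i\operatorname{Im}\sum_{i\ge1}\frac{s_iz^i}{i}\Big),\qquad s_i:=\sum_\lambda\lambda^i,\qquad|s_i|\le(n+1)e^{-i/\tau}.$$
It suffices to discretize the first $C\tau\log n$ power sums with step $\omega^{-C}$. This proves the claim.

Let $\Pi$ return the first $L$ Taylor coefficients of a function. By Lemma 1, $\|\Pi g\|\ge\|g\|/2$ on each $\mathcal K_b$. Let $\tilde G$ be a standard Gaussian $(n+k)\times L$ matrix. Its restriction to $\Pi\mathcal K_b$ is a standard Gaussian matrix with $n+1$ columns. The distance from one column to the span of the others is the length of a Gaussian vector in $\mathbb R^k$. So this restriction has $s_{\min}\le1/\omega$ with probability at most
$$(n+1)(\sqrt{n+1}/\omega)^k\le\omega^{-k/4},$$
for large $n$ and $k$.

Take $k=\lceil Cd_0\rceil$. By a union bound and Markov's inequality, there is a $\tilde G$ with $\|\tilde G\|\le2\omega^2$ that has $s_{\min}>1/\omega$ for every $b$ in the net. By (4), $G:=\tilde G/(2\omega^2)$ then satisfies
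$$\|G\|\le1,\qquad\|G\Pi g\|\ge\frac{\|g\|}{8\omega^3}\quad\text{for all }b\text{ and all }g\in\mathcal K_b.\tag{16}$$
We have a design, because $\frac1NR_-R_-^\top=\frac14G\Sigma_u^{-1}G^\top\preceq I$.

Now let $(A,B)\in\mathcal P(n,\tau)$ and $\Xi:=\frac1NR_-[X_-^\top\ U_-^\top]$. A unit vector $(\xi,\eta)$ gives a unit function $g=\eta+z\xi^\top(I-zA)^{-1}B$ in one of these spaces $\mathcal K_b$. For $e=0$, Lemma 1 shows that $\Xi\operatorname{col}(\xi,\eta)$ is within $\omega^{-4}$ of $\frac12G\Pi g$.

We have $\|A\|\le1$, and Lemma 1 gives $\|A^L\|\le1/2$. Thus $\sum_i\|A^i\|\le2L$. By (14), the noise changes $\Xi$ by at most $2L\sqrt{h/N}\le2\omega^{-4}$. With (16), we obtain $s_{\min}(\Xi)\ge1/(20\omega^3)$ for large $n$.

Any feasible pair satisfies $\|[A'-A\ \ B'-B]\,\Xi^\top\|\le2\sqrt{h/N}$. This gives the stated distance, which is at most $1/(8L)$ for large $n$.

Finally, $P:=\sum_iA^i(A^i)^\top$ satisfies $I\preceq P\preceq2LI$ and $APA^\top-P=-I$. Hence $A'PA'^\top-P\prec0$ for every feasible pair, and Definition 1 holds with $K=0$. ∎

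**Corollary 1.** *Fix $h=1$ and an exponent $q\ge12$. Let $M^*$ be the smallest number of instruments in a design with $N\le(n\tau)^q$ that gives data informative for stabilization for all systems in $\mathcal P(n,\tau)$ and all noise satisfying (14). There are $c_q,C_q>0$ so that, for $C_q\le\tau\le n$,*
$$c_q\min\{\tau,\ n/\log n\}\le M^*-n\le C\min\{\tau\log n,\ n\}.$$

*Proof.* Apply Theorem 1 with $k=\lfloor c_q\min\{\tau,n/\log n\}\rfloor$. For the upper bound, apply Theorem 2 with $N=\lfloor(n\tau)^q\rfloor$; its estimates leave room for this rounding. ∎

## V. Example: lagged inputs

The numerical study in [3] uses lagged inputs as instruments. Take $r(t)=\operatorname{col}(u(t),\dots,u(t-M+1))$, with independent random signs as input and $e=0$. As $N\to\infty$, $Ff$ tends to $(0,f_1,\dots,f_{M-1})$. By controllability, the limit of $\Xi$ has full column rank for every system in $\mathcal P(n,\tau)$ as soon as $M\ge n+1$.

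Consider a system whose eigenvalues all equal $\lambda=1-1/\tau$, and let $f=(1-\lambda)^n/(z-\lambda)^n$. Then $f_i$ is the probability that the $n$-th success occurs at trial $i$, in independent trials with success probability $1/\tau$. For $M\le n\tau/2$, Chernoff's bound gives $\sum_{i<M}f_i\le e^{-n/6}$, while Lemma 1 gives $\|f\|\ge1/(2\sqrt L)$. The limit of $\Xi$ therefore has
$$s_{\min}\le2\sqrt L\,e^{-n/6}.$$

For $\tau=\sqrt n$ and large $n$, the results compare as follows.

| Number of instruments | Outcome on $\mathcal P(n,\sqrt n)$ |
|---|---|
| $n+1$ | The rank condition can be met. |
| $n+c\sqrt n$, any design | Informativity requires $N/h\ge e^{c\sqrt n}$. |
| $n+C\sqrt n\log n$, as in Theorem 2 | A polynomial data length suffices under (14). |
| Up to $n^{3/2}/2$ lagged inputs | The limiting cross-covariance is exponentially close to singular for some system. |

## VI. Concluding remarks

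We have studied how many instruments a fixed design needs to give informative data of polynomial length for all systems in $\mathcal P(n,\tau)$. For $\tau$ between a large constant and $n$, the excess over the state dimension is proportional to $\tau$, up to a logarithmic factor. In particular, no rule of the form "number of regressors plus a constant" is sufficient for all time constants.

The results are asymptotic, and the constant $c$ that our proof gives in Theorem 1 is very small. We have not closed the factor $\log n$ in Corollary 1. Small time constants and systems with several inputs also remain open.
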